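\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\te}{\tilde\epsilon}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Log-concave Maximum Likelihood in Multivariate and Heteroscedastic Time Series:\\ Limit Distribution, Efficiency and Misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We derive the limit distribution of the log-concave maximum likelihood estimator in conditional location-scale time series models of arbitrary dimension, including vector ARMA and ARMA-GARCH models. The innovations need slightly more than two moments and a score with sufficiently many moments. Their density need not be log-concave. The profile likelihood has a quadratic expansion, and its maximizer is $\sqrt n$-consistent and asymptotically normal. If the density is log-concave, the estimator is semiparametrically efficient and the likelihood ratio statistic has a chi-squared limit. In models for the conditional mean, the estimator is asymptotically never worse than the Gaussian quasi-maximum likelihood estimator, whether or not the density is log-concave. The proofs use no entropy bound for log-concave densities and no rate of convergence of the density estimator.
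\end{abstract}

\section{Introduction}

Many time series models describe how the location and scale of an observation depend on the past, and say little about the law of the innovations. They are usually fitted by the Gaussian quasi-maximum likelihood estimator (GQMLE). This loses efficiency away from normality, and in GARCH models it can fail to be $\sqrt n$-consistent when the innovations have no fourth moment (Hall and Yao, 2003). Efficient estimators were constructed by Kreiss (1987), Drost and Klaassen (1997) and Drost, Klaassen and Werker (1997). They rely on a kernel estimate of the score, and hence on tuning parameters.

Following the regression method of D\"umbgen, Samworth and Schuhmacher (2011), Chen (2015) proposed to maximize the likelihood jointly over the parameter and all log-concave innovation densities. This \emph{log-concave maximum likelihood estimator} (LCMLE) needs no tuning. Chen proved that it is consistent in univariate ARMA and ARMA-GARCH models, even if the true density is not log-concave. He reported large gains over the GQMLE in simulations, and left the limit distribution open. The same estimator can be defined for vector series, where choosing bandwidths is harder still. Its analysis meets three obstacles:
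\begin{enumerate}[(a)]
\item log-concave densities on $\R^d$ cannot be estimated in Hellinger distance at a uniform rate better than $n^{-1/(d+1)}$ (Kim and Samworth, 2016), so the usual entropy and $n^{-1/4}$ conditions for profile likelihoods (Murphy and van der Vaart, 2000) are unavailable for large $d$;
\item the fitted log-density has kinks at residuals and equals $-\infty$ outside their convex hull, so it has no score at the points that matter;
\item the residuals are dependent away from the true parameter, and the shape constraint may be false.
\end{enumerate}

We give the limit theory for a general conditional location-scale model in any fixed dimension. Under moment conditions on the innovations and their score, we show that:
\begin{enumerate}[(a)]
\item the LCMLE is $\sqrt n$-consistent and asymptotically normal, under both correct and incorrect specification (Theorem~\ref{T:main});
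\item for log-concave innovations it is efficient, and Wilks' theorem holds (Corollary~\ref{C:eff});
\item in models for the conditional mean its asymptotic covariance never exceeds that of the GQMLE, and likelihood ratio confidence sets remain valid under misspecification (Theorem~\ref{T:CS});
\item the theory covers vector ARMA models, GARCH models with no variance condition on the observations, and a class of ARMA-GARCH models (Corollaries~\ref{C:varma} and~\ref{C:garch}).
\end{enumerate}
We know of no earlier limit distribution for the LCMLE in volatility models or in multivariate time series.

Among related results, Laha (2021) obtained adaptive truncated one-step estimators of a univariate centre of symmetry under log-concavity. Wang and Gao (2026) obtained instance-optimal rates for that problem. Feng, Kao, Xu and Samworth (2024) estimate the best convex loss in univariate regression by kernel smoothing and cross-fitting. They also show that the log-concave likelihood can be far from this best loss under misspecification; Theorem~\ref{T:CS} shows that in our setting it is nevertheless no worse than the Gaussian one. That theorem is an analogue of the inequality of Chernoff and Savage (1958). For rank tests in vector ARMA models such an inequality was proved under elliptical symmetry by Hallin and Paindaveine (2004). We assume no symmetry. The rank estimators of Hallin, La Vecchia and Liu (2019), and the non-Gaussian quasi-likelihood estimators of Berkes and Horv\'ath (2004) and Fan, Qi and Xiu (2014), are built on a reference score or density chosen in advance.

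Section~\ref{S:general} contains the general theory. Sections~\ref{S:arma} and~\ref{S:garch} apply it to ARMA and ARMA-GARCH models. All proofs are in the appendix.

\section{Conditional location-scale models}\label{S:general}

\subsection{The log-concave maximum likelihood estimator}

Let $(\epsilon_t)_{t\in\mathbb Z}$ be i.i.d.\ in $\R^d$, with distribution $Q_0$ and density $f_0$, and let $\cH_t=\sigma(\epsilon_s:s\le t)$. We observe
\[
X_t=\mu_t+\Sigma_t\epsilon_t,\qquad t=1,\dots,n,
\]
where the vector $\mu_t$ and the invertible matrix $\Sigma_t$ are $\cH_{t-1}$-measurable. For $\theta\in\Theta\subset\R^k$, the model supplies fitted values $\tilde\mu_t(\theta)$ and invertible $\tilde\Sigma_t(\theta)$. These are continuous in $\theta$ and are computed from $X_1,\dots,X_{t-1}$ and fixed initial values. The residuals are
\[
\te_t(\theta)=\tilde\Sigma_t(\theta)^{-1}\{X_t-\tilde\mu_t(\theta)\}=\tilde A_t(\theta)\epsilon_t+\tilde c_t(\theta),
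\]
where $\tilde A_t=\tilde\Sigma_t^{-1}\Sigma_t$ and $\tilde c_t=\tilde\Sigma_t^{-1}(\mu_t-\tilde\mu_t)$. With $\mathcal F$ the class of upper semicontinuous log-concave densities on $\R^d$, the profile log-likelihood is
\[
\Upsilon_n(\theta)=\sup_{f\in\mathcal F}\sum_{t=1}^n\log f(\te_t(\theta))-\sum_{t=1}^n\log|\det\tilde\Sigma_t(\theta)|.
\]
The LCMLE $\hat\theta_n$ is any measurable maximizer of $\Upsilon_n$ over $\Theta$. The location and scale of $f$ are free, so $\theta$ contains no intercept and no overall scale.

Let $f^*=e^{\phi^*}$ maximize $\int\log f\,dQ_0$ over $\mathcal F$. Define the scores $\psi_0=\nabla f_0/f_0$ and $\psi^*=\nabla\phi^*$, which exist $Q_0$-almost everywhere under the conditions below. We identify $w=(b,B)\in\R^d\times\R^{d\times d}$ with a vector in $\R^{d+d^2}$, and also with the vector field $x\mapsto b+Bx$. Let $\mathcal N$ be the set of $w$ whose flow preserves the distribution $f^*$. We impose the following conditions, for constants $\nu>2$ and $m$.
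\begin{enumerate}
\item[\textbf{(A.1)}] $\E|\epsilon_1|^\nu<\infty$, $f_0$ is weakly differentiable on $\R^d$, and $\E|\psi_0(\epsilon_1)|^m<\infty$.
\item[\textbf{(A.2)}] $\Theta$ is compact with interior point $\theta_0$. There are continuous random functions $(A_t,c_t)$ on $\Theta$, given by a fixed measurable function of $(\epsilon_{t-1},\epsilon_{t-2},\dots)$, with $A_t$ invertible, $A_t(\theta_0)=I$ and $c_t(\theta_0)=0$. They satisfy $\E\sup_\Theta|\log|\det A_1||<\infty$ and, almost surely,
\[
\sup_\Theta\big\{|\te_t-A_t\epsilon_t-c_t|+\big|\log|\det\tilde A_tA_t^{-1}|\big|\big\}\to0 .
\]
\item[\textbf{(A.3)}] On some closed ball $U$ centred at $\theta_0$, the functions $\tilde A_t,\tilde c_t,A_t,c_t$ are twice continuously differentiable. With $\|\cdot\|$ the $C^2(U)$ norm, $\|\tilde A_t-A_t\|+\|\tilde c_t-c_t\|=O(\rho^t)$ almost surely for some $\rho<1$, and
\[
\E\|A_1\|^m+\E\sup_U|A_1^{-1}|^m+\E\|c_1\|^\nu<\infty .
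\]
\end{enumerate}
Let $W_t$ be the $k\times(d+d^2)$ matrix with rows $(\partial_jc_t(\theta_0),\partial_jA_t(\theta_0))$, and put $G_t=W_t-\E W_t$. The last condition is identifiability.
\begin{enumerate}
\item[\textbf{(A.4)}] Let $Z\sim f^*$ be independent of $\cH_0$. For $\theta\ne\theta_0$, the conditional law of $A_1(\theta)Z+c_1(\theta)$ given $\cH_0$ is not almost surely constant. For $v\neq0$, $\PP(G_1^Tv\in\mathcal N)<1$.
\end{enumerate}

\noindent\textbf{Remarks}:
\begin{enumerate}[1.]
\item Condition \textbf{(A.1)} holds with every $m$ for finite Gaussian mixtures, for multivariate $t$ laws with more than two degrees of freedom, and for linear images of products of Laplace, logistic, Gumbel or log-normal laws. It excludes atoms and densities with jumps, which we do not treat.
\item If the matrices $A_t$ are diagonal with positive entries, \textbf{(A.4)} only asks that $(A_1(\theta),c_1(\theta))$ and $W_1^Tv$ be non-constant. To see this, compare the coordinatewise variances and then the means.
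\end{enumerate}

\subsection{Theoretical properties}

We begin by extending the consistency theorems of Chen (2015) to this setting.

\begin{thm}[Consistency]\label{T:cons}
Under \textbf{(A.1)}--\textbf{(A.4)}, almost surely $\hat\theta_n$ exists for all large $n$ and converges to $\theta_0$.
\end{thm}

For $g,x\in\R^d$ put $\xi(g,x)=(g,\,gx^T+I)\in\R^{d+d^2}$. The location-scale scores of $f_0$ and $f^*$ are $\xi_0(x)=\xi(\psi_0(x),x)$ and $\xi^*(x)=\xi(\psi^*(x),x)$. Define
\[
Z_n=\frac1{\sqrt n}\sum_{t=1}^nG_t\xi^*(\epsilon_t),\qquad
\cI=\E\{G_1\xi^*(\epsilon_1)\xi^*(\epsilon_1)^TG_1^T\},\qquad
\cJ=\E\{G_1\xi^*(\epsilon_1)\xi_0(\epsilon_1)^TG_1^T\}.
\]

\begin{thm}[Limit distribution]\label{T:main}
For every $\nu>2$ there is a constant $C_\nu$ with the following property. Assume \textbf{(A.1)}--\textbf{(A.4)} with $m\ge m_0:=C_\nu(d+1)$. Then $\xi^*(\epsilon_1)$ has mean zero and finite variance, and $\cJ$ is symmetric and positive definite. For every $\delta_n\to0$,
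\begin{equation}\label{E:expansion}
\sup_{|\Delta|\le\delta_n}\frac{\big|\Upsilon_n(\theta_0+\Delta)-\Upsilon_n(\theta_0)-\sqrt n\,\Delta^TZ_n+\frac n2\Delta^T\cJ\Delta\big|}{1+n|\Delta|^2}\stackrel{p}{\to}0 .
\end{equation}
Consequently,
\[
\sqrt n(\hat\theta_n-\theta_0)=\cJ^{-1}Z_n+o_p(1)\stackrel{d}{\to}N(0,\cJ^{-1}\cI\cJ^{-1}),
\]
and $2\{\Upsilon_n(\hat\theta_n)-\Upsilon_n(\theta_0)\}=Z_n^T\cJ^{-1}Z_n+o_p(1)$.
\end{thm}

\begin{cor}[Efficiency]\label{C:eff}
If in addition $f_0$ is log-concave, then $\cI=\cJ$, and $\hat\theta_n$ has the efficient influence function of the parametric model in which $f_0$ is known up to an affine transformation. Moreover, $2\{\Upsilon_n(\hat\theta_n)-\Upsilon_n(\theta_0)\}\stackrel{d}{\to}\chi^2_k$.
\end{cor}

That parametric model lies inside the log-concave model, so the LCMLE is semiparametrically efficient. Next consider models for the conditional mean, where $\Sigma_t=\tilde\Sigma_t=A_t=I$. Let $G_1^\circ$ consist of the first $d$ columns of $G_1$, let $V=\mathrm{Cov}(\epsilon_1)$, and put $\cI_G=\E(G_1^\circ V^{-1}G_1^{\circ T})$. Then $\cI_G^{-1}$ is the usual asymptotic covariance of the GQMLE.

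\begin{thm}[Comparison with the GQMLE]\label{T:CS}
In a model for the conditional mean, under the conditions of Theorem~\ref{T:main},
\[
\cJ^{-1}\cI\cJ^{-1}\preceq\cJ^{-1}\preceq\cI^{-1}\preceq\cI_G^{-1}
\]
in the positive semidefinite order. The limit law of $2\{\Upsilon_n(\hat\theta_n)-\Upsilon_n(\theta_0)\}$ is stochastically no larger than $\chi^2_k$. Moreover, $\mathrm{Cov}\{\psi^*(\epsilon_1)\}\succeq V^{-1}$, with equality only if $f_0$ is Gaussian.
\end{thm}

Thus the set $\{\theta:2\Upsilon_n(\hat\theta_n)-2\Upsilon_n(\theta)\le\chi^2_{k,1-\alpha}\}$ has asymptotic coverage at least $1-\alpha$ in these models, whether or not $f_0$ is log-concave. No variance has to be estimated. We make no claim of dominance for volatility parameters under misspecification.

The proof of Theorem~\ref{T:main} has four steps.
\begin{enumerate}[1.]
\item In place of the missing score we use $g_t$, the derivative of the \emph{maximized} log-likelihood with respect to the $t$th residual. It accounts for the kinks and for the moving support.
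\item A geometric recursion bounds the empirical moments of the $g_t$. It follows that they converge to $\psi^*(\epsilon_t)$ in an averaged sense. No rate is needed.
\item If the residuals were exchangeable, the errors in the $g_t$ would cancel in $\nabla\Upsilon_n(\theta)$, by a permutation inequality. They can be made exchangeable by a change of measure that costs $\exp\{O(1+n|\theta-\theta_0|^2)\}$, and the inequality is strong enough to pay this cost.
\item Morrey's inequality turns these bounds for each fixed $\theta$ into the uniform expansion (\ref{E:expansion}). Deducing uniformity from moments of increments goes back to Ibragimov and Has'minskii (1981).
\end{enumerate}

\section{ARMA models}\label{S:arma}

Let $\mathsf L$ be the lag operator. Let $(X_t)$ be the stationary solution of $\mathbf A_{\theta_0}(\mathsf L)X_t=\mathbf B_{\theta_0}(\mathsf L)\epsilon_t$. Here $\mathbf A_\theta$ and $\mathbf B_\theta$ are $d\times d$ matrix polynomials of fixed degrees with constant term $I$, and their coefficients are twice continuously differentiable in $\theta$. The residuals are computed by the usual recursion. Put $\Pi_\theta=\mathbf B_\theta^{-1}\mathbf A_\theta$.
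\begin{enumerate}
\item[\textbf{(B.1)}] $\Theta$ is compact with interior point $\theta_0$, and $\det\mathbf A_\theta(z)\det\mathbf B_\theta(z)\ne0$ for $|z|\le1$ and $\theta\in\Theta$.
\item[\textbf{(B.2)}] $\Pi_\theta\ne\Pi_{\theta_0}$ for $\theta\ne\theta_0$, and $\partial_1\Pi_{\theta_0},\dots,\partial_k\Pi_{\theta_0}$ are linearly independent.
\end{enumerate}

\begin{cor}[Vector ARMA]\label{C:varma}
Under \textbf{(A.1)} with $m\ge m_0$, \textbf{(B.1)} and \textbf{(B.2)}, all results of Section~\ref{S:general} hold. In an unrestricted vector autoregression, the LCMLE and the GQMLE have the same asymptotic covariance only if $f_0$ is Gaussian.
\end{cor}

\section{ARMA-GARCH models}\label{S:garch}

Suppose that each coordinate of $X_t$ follows its own ARMA($p,q$)-GARCH($r,s$) model with $r\ge1$. Suppressing the coordinate index,
\[
\mathbf A_\theta(\mathsf L)X_t=\mathbf B_\theta(\mathsf L)\eta_t,\qquad\eta_t=\sigma_t\epsilon_t,\qquad
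\sigma_t^2=1+\sum_{i=1}^r\alpha_i\eta_{t-i}^2+\sum_{i=1}^s\beta_i\sigma_{t-i}^2 .
\]
The vector $\theta$ collects the coefficients of all coordinates. The innovation vector has an arbitrary joint density $f_0$, so the model includes those with a constant conditional correlation or copula. For $d=1$, the estimator is the one in Step (i) of the procedure of Chen (2015, Section~3.1). Put $\mathcal A_\theta(z)=\sum\alpha_iz^i$ and $\mathcal B_\theta(z)=1-\sum\beta_iz^i$. For each coordinate we assume:
\begin{enumerate}
\item[\textbf{(C.1)}] \textbf{(B.1)} holds, and $\alpha_i\ge0$, $\beta_i\ge0$, $\sum\beta_i<1$ on $\Theta$. The process is strictly stationary and non-anticipative.
\item[\textbf{(C.2)}] $\mathbf A_{\theta_0}$ and $\mathbf B_{\theta_0}$ are coprime, and at least one has full degree. $\mathcal A_{\theta_0}$ and $\mathcal B_{\theta_0}$ are coprime.
\item[\textbf{(C.3)}] Either (i) $p=q=0$; or (ii) $s\ge1$ and all roots of $\mathbf A_{\theta_0}\mathbf B_{\theta_0}$ have modulus greater than $\beta_{01}^{-1/2}$; or (iii) $\eta_t$ has a finite moment of sufficiently high order, depending only on $m$ and $\nu$.
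\end{enumerate}

\begin{cor}[ARMA-GARCH]\label{C:garch}
Under \textbf{(A.1)} with $m\ge m_0$ and \textbf{(C.1)}--\textbf{(C.3)}, the conclusions of Theorems~\ref{T:cons} and~\ref{T:main} and of Corollary~\ref{C:eff} hold.
\end{cor}

\noindent\textbf{Remarks}:
\begin{enumerate}[1.]
\item Cases (i) and (ii) put no moment condition on the observations. They include IGARCH, and in particular the ARMA(1,1)-IGARCH(1,1) specification in Chen's simulations.
\item The innovations need not be centred or symmetric, and need no fourth moment. For GARCH with $t_3$ innovations, the LCMLE is $\sqrt n$-consistent and asymptotically normal, although the shape constraint is false.
\end{enumerate}

\section{Appendix}

\subsection{Preliminaries}

For a distribution $P$ on $\R^d$, put $L(P)=\sup_{f\in\mathcal F}\int\log f\,dP$. Call $P$ non-degenerate if it is not carried by a hyperplane; this is an open condition under weak convergence. Let $D_1$ be the first Mallows distance. We use the following results of D\"umbgen, Samworth and Schuhmacher (2011, Theorems 2.2, 2.14 and 2.15, Remark 2.3).

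\begin{lem}\label{L:DSS}
Let $P$ be non-degenerate. If $P$ has no first moment, then $L(P)=-\infty$. Otherwise there is a unique maximizer $e^{\phi_P}$, and $\phi_P$ is finite in the interior of the convex support of $P$. Moreover:
\begin{enumerate}[(i)]
\item If $\phi_P+t\zeta$ is concave, upper semicontinuous and coercive for some $t>0$, then $\int\zeta\,dP\le\int\zeta e^{\phi_P}$. In particular, $L(P)=\int\phi_Pe^{\phi_P}$, and $\int he^{\phi_P}\le\int h\,dP$ for convex $h$.
\item If $P_n\to P$ weakly, then $\limsup L(P_n)\le L(P)$, whether or not $P$ has a first moment.
\item If $D_1(P_n,P)\to0$, then $L(P_n)\to L(P)$. Also $\limsup\phi_{P_n}(y_n)\le\phi_P(y)$ whenever $y_n\to y$, and $\phi_{P_n}(y_n)\to\phi_P(y)$ if $y$ is interior to the domain of $\phi_P$.
\end{enumerate}
\end{lem}

Fix an interior point of the domain of $\phi^*$. The arguments in which it appears are invariant under translation, so we take it to be $0$. By (iii) and concavity, there are $\varepsilon_0>0$ and $K_0\ge1$ such that $\phi=\phi_P$ satisfies
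\begin{equation}\label{E:env}
\phi(x)\le K_0-|x|/K_0\ \text{ for all }x,\qquad\phi(x)\ge-K_0\ \text{ for }|x|\le1/K_0,
\end{equation}
whenever $D_1(P,Q_0)<\varepsilon_0$.

Let $M(x_1,\dots,x_n)=nL(P)$, where $P$ is the empirical distribution of the $x_i$. On the open set where $D_1(P,Q_0)<\varepsilon_0$, the function $M$ is locally Lipschitz. Indeed, if $\max_i|x_i'-x_i|\le\tau/K_0$, then concavity and (\ref{E:env}) give $\phi\{x_i'/(1+\tau)\}\ge\{\phi(x_i)-\tau K_0\}/(1+\tau)$. Hence
\[
M(x')\ge\{M(x)-n\tau K_0\}/(1+\tau)-nd\tau .
\]
At a point of differentiability put $g_i=\nabla_{x_i}M$, and elsewhere put $g_i=0$. Permuting the $x_i$ permutes the $g_i$ in the same way. At points of differentiability,
\begin{equation}\label{E:grad}
\sum_{i=1}^n\xi(g_i,x_i)=0,\qquad\phi(y)\le\phi(x_i)+g_i^T(y-x_i)\ \text{ for all }y .
\end{equation}
The identity follows by differentiating $M(Ax_1+c,\dots,Ax_n+c)=M(x)-n\log|\det A|$. For the inequality, move $x_i$ to $x_i+t(y-x_i)$ and keep $\phi$ fixed. This shows that $M$ changes by at least $t\{\phi(y)-\phi(x_i)\}$; now let $t\downarrow0$.

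For a finite sequence, write $\|a\|_l=(n^{-1}\sum_t|a_t|^l)^{1/l}$, where $n$ is its length. Fix $\nu_1\in(2,\nu)$ and $\ell_1$ with $1/\nu_1+1/\ell_1<1/2$, and put $\ell=m/(3d+3)$. We choose $C_\nu$ so large that $m\ge m_0$ implies
\begin{equation}\label{E:exp}
\ell>2\ell_1,\qquad1/\nu+3/\ell<1/\nu_1,\qquad(1-2/\nu)(m-2)>16 .
\end{equation}
These inequalities justify the uses of H\"older's inequality below. By \textbf{(A.1)}, for $1\le a\le m$ the function $f_0^{1/a}$ has weak gradient $f_0^{1/a}\psi_0/a\in L^a$. As $m>d$, Morrey's inequality shows that $f_0$ is bounded.

The stationary quantities in \textbf{(A.3)} are almost surely $o(t)$. So polynomials in them differ from their versions with tildes by geometrically small terms, and the ergodic theorem applies to both. The letter $C$ denotes a constant that may change from line to line. Suprema over $\theta$ that involve the $g_t$ are essential suprema for Lebesgue measure.

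\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{T:cons}]
Let $P_{n,\theta}$ be the empirical distribution of the $\te_t(\theta)$. Let $Q_\theta$ be the law of $A_1(\theta)\epsilon_1+c_1(\theta)$, which has a density. Apply the ergodic theorem in $C(\Theta)$ to $\log|\det A_t|$ and to a countable convergence-determining family of bounded Lipschitz functions. Almost surely, for every sequence $\theta_n\to\theta$, we get $P_{n,\theta_n}\to Q_\theta$ weakly and $n^{-1}\sum\log|\det\tilde A_t(\theta_n)|\to\E\log|\det A_1(\theta)|$.

By compactness, all $P_{n,\theta}$ are non-degenerate for large $n$. Then $\Upsilon_n$ is continuous and $\hat\theta_n$ exists. Since $D_1(P_{n,\theta_0},Q_0)\to0$, Lemma~\ref{L:DSS} gives
\[
\limsup n^{-1}\{\Upsilon_n(\theta_n)-\Upsilon_n(\theta_0)\}\le L(Q_\theta)+\E\log|\det A_1(\theta)|-L(Q_0).
\]
It suffices to show that the right side is negative for $\theta\ne\theta_0$. This is clear if $L(Q_\theta)=-\infty$. Otherwise let $f=\exp\phi_{Q_\theta}$ and $f_1(x)=|\det A_1(\theta)|f(A_1(\theta)x+c_1(\theta))$. The right side equals $\E\int\log f_1\,dQ_0-L(Q_0)$. Since $f_1\in\mathcal F$, it is negative unless $f_1=f^*$ almost surely, which \textbf{(A.4)} excludes.
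\end{proof}

The next lemma is deterministic. It says that the fitted log-density is rarely steep if the empirical distribution changes little under small dilations. Write $\phi^{[\lambda]}(x)=\sup_y\{\phi(y)-\lambda|x-y|\}$ for the least $\lambda$-Lipschitz majorant of $\phi$; it is concave.

\begin{lem}\label{L:steep}
Let $M$ be differentiable at $(x_1,\dots,x_n)$, and let $\phi=\phi_P$ satisfy (\ref{E:env}). Put $\gamma=2/(m+3d+1)$ and $a_\tau=(1+\tau)/(1-\tau)$. Suppose that
\begin{equation}\label{E:reg}
P(E)\le K_1\Big[P\big\{x:\mathrm{dist}(x,a_\tau E)<\tau/(3K_0)\big\}+\tau^{m/2}\Big]
\end{equation}
for all $\tau\in[n^{-\gamma},1/2]$ and all $E\subseteq\{|x|\le\tau^{-1/2}\}$. Then there is $C=C(d,m,K_0,K_1)$ such that, for $n\ge C$,
\[
\|g\|_\ell\le C\qquad\text{and}\qquad\int\exp\phi^{[\lambda]}\le1+C\lambda^{-(m-2)/4}\quad\text{for }C\le\lambda\le n^{2\gamma}.
\]
\end{lem}

\begin{proof}
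Throughout, $\lambda$ exceeds a large constant $\lambda_0$. Let $h_i(y)=\phi(x_i)+g_i^T(y-x_i)$ and $\kappa_i=h_i(0)$. If an affine function $h$ dominates $\phi$, then (\ref{E:env}) gives
\begin{equation}\label{E:harnack}
|\nabla h|\le K_0\{h(0)+K_0\}.
\end{equation}
By (\ref{E:grad}), it is therefore enough to bound the $\kappa_i$ from above.

On the ray with unit direction $\omega$, let $\varphi(r)=\phi(r\omega)$. Let $\kappa(r)=\varphi(r)-r\varphi'(r+)$ be the intercept of the tangent, with $\kappa=\infty$ from the end of the domain onwards. Then $\kappa$ is non-decreasing and at least $-K_0$. The derivative of $a\mapsto a\varphi(r/a)$ is $\kappa(r/a)$ almost everywhere. Put
\[
r_\lambda(\omega)=\inf\{r:\kappa(r)>\lambda\},\qquad H(\lambda)=\int_{|\omega|=1}e^{\varphi(r_\lambda)}r_\lambda^d\,d\omega .
\]
By (\ref{E:env}), $H$ is bounded. For $0<\tau\le\infty$ define
\[
\phi_{\lambda,\tau}(x)=\sup_{0\le s\le\tau}\big\{(1+s)\phi\big(x/(1+s)\big)-\lambda s\big\},\qquad\phi_\lambda=\phi_{\lambda,\infty}.
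\]
The expression in braces is jointly concave in $(x,s)$, so $\phi_{\lambda,\tau}$ is a concave majorant of $\phi$. At $x=r\omega$ the supremum is attained at $s=\min\{\tau,(r/r_\lambda-1)_+\}$. In particular, on each ray $\phi_\lambda$ equals $\varphi$ up to $r_\lambda$ and is linear afterwards. Its intercept function is $\min(\kappa,\lambda)$.

\textbf{(a) $H$ controls the large intercepts.} For finite $\tau$, integrate $\exp\phi_{\lambda,\tau}$ along a ray. On $[r_\lambda,(1+\tau)r_\lambda]$ the integrand is at most $e^{\varphi(r_\lambda)}$. The integral over $r>(1+\tau)r_\lambda$ is at most $\int_{r_\lambda}^\infty e^\varphi r^{d-1}dr$, because $(1+\tau)^de^{\tau(K_0-\lambda)}\le1$. Hence
\[
\int\exp\phi_{\lambda,\tau}\le1+H(\lambda)\{(1+\tau)^d-1\}/d .
\]
Now replace $x_i$ by $(1+\tau)x_i$ for $i\in S=\{i:\kappa_i>\lambda\}$. Evaluate the likelihood at the density proportional to $\exp\phi_{\lambda,\tau}$. This shows that $M$ changes by at least $\tau\sum_S\{\phi(x_i)-\lambda\}-nH(\lambda)\{(1+\tau)^d-1\}/d$. Dividing by $\tau$ and letting $\tau\downarrow0$ gives
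\begin{equation}\label{E:tail}
\frac1n\sum_{i=1}^n(\kappa_i-\lambda)_+\le H(\lambda).
\end{equation}

\textbf{(b) $H$ is controlled by the data near the steep region.} Let $\lambda\le n^{2\gamma}$, $\tau=\lambda^{-1/2}$ and $D=\lambda^{1/8}$. Put $\chi(x)=(1-\tau)\phi_{4\lambda}\{x/(1-\tau)\}$. This is a finite concave function, and
\begin{equation}\label{E:chi}
\phi_{4\lambda}(r\omega)-\chi(r\omega)=\int_{1-\tau}^1\min\{\kappa(r/a),4\lambda\}\,da .
\end{equation}
Consider the test function
\[
\zeta=\Big[\phi-\chi-\lambda\tau-\frac{\lambda\tau}{4D}(K_0-\phi)\Big]_+ .
\]
It is a positive multiple of $\phi-\min(\phi,\chi')$ for a finite concave $\chi'$. So Lemma~\ref{L:DSS}(i) gives $\int\zeta e^\phi\le\int\zeta\,dP$.

Let $E=\{\zeta>0\}$. By (\ref{E:chi}) and $\phi\le\phi_{4\lambda}$, we have $\zeta\le3\lambda\tau$. Moreover, every $x=r\omega\in E$ satisfies $r>(1-\tau)r_\lambda$ and $K_0-\phi(x)<12D$. The last inequality gives $|x|\le12K_0D\le\tau^{-1/2}$.

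For a lower bound on $\zeta$, take a ray with $\varphi(r_{4\lambda})\ge K_0-D$, and let $(1-\tau/2)r_{4\lambda}\le r\le r_{4\lambda}$. The integral in (\ref{E:chi}) is then at least $2\lambda\tau-K_0\tau/2$. By concavity, $\varphi(r)\ge\max\{K_0-D,\varphi(r_{4\lambda})-2K_0\}$. Hence $\zeta(r\omega)\ge\lambda\tau/2$, and the ray contributes at least $C^{-1}\lambda\tau^2e^{\varphi(r_{4\lambda})}r_{4\lambda}^d$ to $\int\zeta e^\phi$. By (\ref{E:env}), the other rays contribute at most $Ce^{-D/2}$ to $H(4\lambda)$. Therefore
\begin{equation}\label{E:HE}
H(4\lambda)\le C\tau^{-1}P(E)+Ce^{-D/2}.
\end{equation}

\textbf{(c) Dilated points are steep.} Suppose that $|x_j-a_\tau x|<\tau/(3K_0)$ for some $x\in E$. Then $y=x/(1-\tau)$ lies beyond $r_\lambda$ on its ray, and $y=(x_j+\tau z)/(1+\tau)$ with $|z|<1/(3K_0)$. So $y$ is interior to the domain of $\phi$, and a supporting affine function $h$ at $y$ has $h(0)>\lambda$.

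The affine function $h_j-h$ is non-positive at $x_j$ and non-negative at $y$. It is therefore non-negative at $z$. By (\ref{E:harnack}),
\[
\tfrac43(\kappa_j+K_0)\ge h_j(z)+K_0\ge h(z)+K_0\ge\tfrac23(\lambda+K_0),
\]
so $\kappa_j\ge\lambda/4$. By (\ref{E:tail}), the proportion of such $j$ is at most $8H(\lambda/8)/\lambda$.

\textbf{(d) The recursion.} Combining (c), (\ref{E:reg}) and (\ref{E:HE}) gives
\[
H(4\lambda)\le C\lambda^{-1/2}H(\lambda/8)+C\lambda^{-(m-2)/4},\qquad\lambda_0\le\lambda\le n^{2\gamma}.
\]
Thus $H_1(\lambda)=\lambda^{(m-2)/4}H(\lambda)$ satisfies $H_1(4\lambda)\le H_1(\lambda/8)/2+C$ once $\lambda$ exceeds a constant. By induction, $H(\lambda)\le C\lambda^{-(m-2)/4}$ on $[\lambda_0,n^{2\gamma}]$.

At $\lambda=n^{2\gamma}\le n^{1/\ell}$, (\ref{E:tail}) gives $\sum(\kappa_i-\lambda)_+\le Cn^{1/\ell}$. Hence $\max\kappa_i\le Cn^{1/\ell}$. Since $(m-2)/4>\ell-1$,
\[
\frac1n\sum_i(\kappa_i)_+^\ell=\ell(\ell-1)\int_0^{Cn^{1/\ell}}\lambda^{\ell-2}\,\frac1n\sum_i(\kappa_i-\lambda)_+\,d\lambda\le C .
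\]
This bounds $\|g\|_\ell$. Finally, integration along rays gives
\[
\int e^{\phi_\lambda}\le1+H(\lambda)\int_0^\infty e^{-(\lambda-K_0)s}(1+s)^{d-1}ds\le1+H(\lambda).
\]
By (\ref{E:harnack}), $\phi_\lambda$ is Lipschitz with constant $\lambda'=K_0(\lambda+K_0)$. So it dominates $\phi^{[\lambda']}$, and the second assertion follows.
\end{proof}

From now on assume the conditions of Theorem~\ref{T:main}. Let $\delta_n\to0$, where without loss of generality $\delta_n\ge n^{-1/2}$, and let $U_n=\{|\theta-\theta_0|\le\delta_n\}$. By \textbf{(A.3)}, almost surely $\sup_{U_n}\|\te(\theta)-\epsilon\|_l\to0$ for every $l$ with $1/l\ge1/\nu+1/m$. In particular $\sup_{U_n}D_1(P_{n,\theta},Q_0)\to0$. We work on the event that this supremum is less than $\varepsilon_0$.

For fixed $\theta$, the vector of residuals has a density. By the theorems of Rademacher and Fubini, almost surely $M$ is differentiable at this vector for almost every $\theta\in U_n$. Write $g_t(\theta)$ for the corresponding derivatives.

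\begin{prop}\label{P:score}
We have $\E|\psi^*(\epsilon_1)|^\ell<\infty$, $\E\xi^*(\epsilon_1)=0$ and
\[
\sup_{\theta\in U_n}\|g_t(\theta)-\psi^*(\epsilon_t)\|_{\ell/2}\stackrel{p}{\to}0 .
\]
Moreover, $\int\exp(\phi^*)^{[\lambda]}\le1+C\lambda^{-(m-2)/4}$ for all large $\lambda$.
\end{prop}

\begin{proof}
\textbf{(a) Verification of (\ref{E:reg}).} Let $f_t$ be the conditional density of $\te_t(\theta)$ given $\cH_{t-1}$, and let $\bar Q_\theta$ have density $n^{-1}\sum f_t$. The function $F=f_t^{1/m}$ has $\|\nabla F\|_{L^m}\le C|\tilde A_t^{-1}|$. For $a\ge1$, the $L^m$ norm of $F(a\,\cdot)-F$ on $\{|x|\le R\}$ is at most $(a-1)R\|\nabla F\|_{L^m}$. Apply the triangle inequality, take $m$th powers and average over $t$. With probability tending to one, we obtain
\begin{equation}\label{E:Qbar}
\bar Q_\theta(E)\le2^m\bar Q_\theta(aE)+C\{(a-1)R\}^m
\end{equation}
for all $\theta\in U$, $a\ge1$, $R>0$ and Borel sets $E\subseteq\{|x|\le R\}$.

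For fixed $\theta$ and a fixed Borel set $S$, the variables
\[
\exp\{nP_{n,\theta}(S)-(e-1)n\bar Q_\theta(S)\}\quad\text{and}\quad\exp\{(1-e^{-1})n\bar Q_\theta(S)-nP_{n,\theta}(S)\}
\]
are terminal values of supermartingales started at one. Take a union bound over $\theta'$ in an $n^{-2}$-net of $U$, and over the dyadic cubes $S$ with side in $[n^{-1},1]$ that meet $\{|x|\le n\}$. There are polynomially many such pairs. With probability tending to one, all of them satisfy
\begin{equation}\label{E:cubes}
P_{n,\theta'}(S)\le2\bar Q_{\theta'}(S)+C\frac{\log n}n,\qquad\bar Q_{\theta'}(S)\le2P_{n,\theta'}(S)+C\frac{\log n}n .
\end{equation}
Also with probability tending to one, $\max_t|\te_t(\theta)-\te_t(\theta')|\le1/n$ whenever $|\theta-\theta'|\le n^{-2}$.

Given $\theta$, $\tau$ and $E$, take a nearest $\theta'$ in the net. Use dyadic cubes whose side is comparable to a small fixed multiple of $\tau$. Let $E_1$ be the union of the cubes within distance $1/n$ of $E$, and let $E_2$ be the union of those meeting $a_\tau E_1$. Each union contains $O(\tau^{-3d/2})$ cubes, and $\tau^{-3d/2}n^{-1}\log n\le C\tau^{m/2}$ for $\tau\ge n^{-\gamma}$. So (\ref{E:cubes}) and (\ref{E:Qbar}) give
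\[
P_{n,\theta}(E)\le2\bar Q_{\theta'}(E_1)+C\tau^{m/2}\le C\bar Q_{\theta'}(E_2)+C\tau^{m/2}\le CP_{n,\theta'}(E_2)+C\tau^{m/2}.
\]
If the multiple is small enough and $n$ is large, the $1/n$-neighbourhood of $E_2$ lies within distance $\tau/(3K_0)$ of $a_\tau E$. This proves (\ref{E:reg}) for all $P_{n,\theta}$ at once. By Lemma~\ref{L:steep}, $\sup_{U_n}\|g(\theta)\|_\ell\le C$ with probability tending to one.

\textbf{(b) Convergence.} For $Q_0$-almost every $x$, the function $\phi^*$ is finite near $x$ and differentiable at $x$. For such $x$, let $e_\varepsilon(x)$ be the supremum of $1\wedge|g-\psi^*(x)|$ over all supergradients $g$ of $\phi_P$ at $y$, where $|y-x|<\varepsilon$ and $D_1(P,Q_0)<\varepsilon$. This function is lower semicontinuous on the set of such $x$. It decreases to zero as $\varepsilon\downarrow0$, by Lemma~\ref{L:DSS}(iii) and the convergence of subdifferentials of convex functions (Rockafellar, 1970, Theorem 24.5). By (\ref{E:grad}), for large $n$,
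\[
\frac1n\sum_t1\wedge|g_t(\theta)-\psi^*(\epsilon_t)|\le\frac1n\sum_te_\varepsilon(\epsilon_t)+\varepsilon^{-1}\|\te(\theta)-\epsilon\|_1 .
\]
Hence the left side tends to zero uniformly on $U_n$. Together with (a), truncation and the law of large numbers give $\E|\psi^*(\epsilon_1)|^\ell\le C$. Interpolation then gives convergence in $\|\cdot\|_{\ell/2}$. Passing to the limit in the identity in (\ref{E:grad}) gives $\E\xi^*(\epsilon_1)=0$.

Finally, we have found empirical distributions $P_n\to Q_0$ in $D_1$ to which Lemma~\ref{L:steep} applies with fixed constants. By Lemma~\ref{L:DSS}(iii), $\liminf\phi_{P_n}^{[\lambda]}\ge(\phi^*)^{[\lambda]}$ pointwise. Fatou's lemma gives the last assertion.
\end{proof}

The next two lemmas provide the permutation inequality and the change of measure.

\begin{lem}\label{L:perm}
Let $1/l+1/l'<1/2$. Let $a_1,\dots,a_N$ be a uniformly random ordering of fixed real numbers with sum zero and $\|a\|_l\le1$. Let $b_t$ be determined by the first $t-1$ items drawn. Then, for some $C=C(l,l')$ and all $y>0$,
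\[
\PP\Big(\Big|\sum_tb_ta_t\Big|>y\sqrt N,\ \|b\|_{l'}\le1\Big)\le Ce^{-y^2/C}.
\]
\end{lem}

\begin{proof}
Let $j_t=N-t+1$. Given the past, $a_t$ has mean $\bar a_t=j_t^{-1}\sum_{s\ge t}a_s$. Put $\zeta_t=a_t-\bar a_t$ and $v_t=\zeta_t^2+\E(\zeta_t^2\mid\text{past})$. Then $v_t\le2a_t^2+3j_t^{-1}\sum_{s\ge t}a_s^2$, so Hardy's inequality gives $\|v\|_{l/2}\le C$ for every ordering. As in Bercu and Touati (2008), the inequality $e^{x-x^2/2}\le1+x+x^2/2$ shows that
\begin{equation}\label{E:BT}
\E\exp\Big(\sum_tb_t'\zeta_t-\frac12\sum_tb_t'^2v_t\Big)\le1
\end{equation}
for every predictable $b'$. On $\{\|b\|_{l'}\le1\}$ we have $\sum b_t^2v_t\le CN$. So $\sum b_t\zeta_t$ obeys the required bound.

It remains to treat $\sum b_t\bar a_t$. We have $\bar a_t=-\sum_{s<t}\zeta_s/(N-s)$, and H\"older's inequality gives
\[
\sum_{s<t}v_s/(N-s)^2\le CN^{-1}(N/j_t)^{1+2/l}.
\]
By (\ref{E:BT}), $\bar a_t=N^{-1/2}(N/j_t)^{1/2+1/l}Y_t$ with $\E\exp(Y_t^2/C)\le2$. Let $l''<2$ be the exponent conjugate to $l'$. The weights $N^{-1}(N/j_t)^{l''(1/2+1/l)}$ have bounded sum, because $l''(1/2+1/l)<1$. Normalize them to a probability vector $(\pi_t)$. On $\{\|b\|_{l'}\le1\}$, H\"older's inequality gives
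\[
\sum|b_t\bar a_t|\le C\sqrt N\Big(\sum\pi_tY_t^2\Big)^{1/2}.
\]
By Jensen's inequality, $\E\exp(\sum\pi_tY_t^2/C)\le2$. The result follows.
\end{proof}

\begin{lem}\label{L:renyi}
Let $h$ be the density proportional to $(1+|x|)^{-d-1}$, and put $\bar f=(1-\delta^2)f_0+\delta^2h$ for $0<\delta\le1/2$. Let $f$ be the density of $A\epsilon_1+c$, where $|A-I|+|A^{-1}-I|+|c|\le\delta\omega$ and $\omega\ge1$. There are $\alpha,C>0$, not depending on $\delta,\omega,A,c$, such that
\[
\int f^{1+\alpha}\bar f^{-\alpha}\le1+C\delta^2\omega^{\nu_1}.
\]
\end{lem}

\begin{proof}
Put $z=\delta\omega$. For $a\in\{2,\nu_1\}$,
\begin{equation}\label{E:root}
\|f^{1/a}-f_0^{1/a}\|_{L^a}\le C\min(z,1).
\end{equation}
For $z>1/2$ this is trivial. Otherwise differentiate along the segment from $(I,0)$ to $(A,c)$, and use $\E|\xi_0(\epsilon_1)|^a<\infty$.

With $y=f/\bar f$, we must bound $\int\bar f\{y^{1+\alpha}-1-(1+\alpha)(y-1)\}$. The set $\{y\le4\}$ contributes at most $C\int(f^{1/2}-\bar f^{1/2})^2\le C(z^2+\delta^2)$.

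On $\{y>4\}$ we have $f>3f_0$. By (\ref{E:root}), this set has $f$-probability at most $C\min(z,1)^{\nu_1}$. The integrand there is at most $\delta^{-2\alpha}f(f/h)^\alpha$, and $f\le C(1+z)^d$. Let $\nu_2=(2+\nu_1)/2$. For small $\alpha$, H\"older's inequality bounds the contribution of this set by
\[
C\delta^{-2\alpha}\min(z,1)^{\nu_2}(1+z)^{(2d+1)\alpha}\le C\delta^{-2\alpha}z^{\nu_2}\le C\delta^2\omega^{\nu_1}.\qedhere
\]
\end{proof}

The last lemma shows that misspecification can only increase the curvature of the likelihood.

\begin{lem}\label{L:curv}
For $w=(b,B)$, let $J(w)=\E\{w^T\xi^*(\epsilon_1)\,w^T\xi_0(\epsilon_1)\}$. Then $J(w)\ge\int(w^T\xi^*)^2f^*$, and $J(w)>0$ unless $w\in\mathcal N$.
\end{lem}

\begin{proof}
Let $T_\sigma$ be the flow of $w$, and let $f_\sigma$ be the density of $T_\sigma\epsilon_1$. Let $\tau\downarrow0$ and $\lambda=\tau^{-(1-2/\nu)/2}$, and put $\bar\phi=(\phi^*)^{[\lambda]}$. By Proposition~\ref{P:score} and (\ref{E:exp}), $\int e^{\bar\phi}=1+o(\tau^2)$. Define
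\[
\Gamma(\sigma)=\E\bar\phi(T_\sigma\epsilon_1)+\sigma\tr B,\qquad\text{so that}\qquad\Gamma'(\sigma)=\int w^T\bar\xi\,f_\sigma,\quad\bar\xi(x)=\xi(\nabla\bar\phi(x),x).
\]
We have $|\nabla\bar\phi|\le\lambda$, and $\nabla\bar\phi=\psi^*$ where $|\psi^*|\le\lambda$. Hence $\bar\xi\to\xi^*$ in $L^2(Q_0)$. In $L^2(\R^d)$,
\[
f_\sigma^{1/2}-f_0^{1/2}=-\tfrac\sigma2\,w^T\xi_0f_0^{1/2}+o(\sigma).
\]
For $|\sigma|\le\tau$, H\"older's inequality and the $\nu$th moment give $\|\bar\xi(f_\sigma^{1/2}-f_0^{1/2})\|_{L^2}\le C\lambda\tau^{1-2/\nu}\to0$. Factorizing $f_\sigma-f_0$ therefore yields $\Gamma'(\sigma)-\Gamma'(0)=-\sigma\{J(w)+o(1)\}$, uniformly in $|\sigma|\le\tau$. Thus
\[
2\Gamma(0)-\Gamma(\tau)-\Gamma(-\tau)=\tau^2J(w)+o(\tau^2).
\]

Let $f^\pm$ be the density proportional to $\exp\bar\phi\circ T_{\pm\tau}$. Since $\bar\phi\circ T_{\pm\tau}$ is concave, Lemma~\ref{L:DSS}(i) gives
\[
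\Gamma(\pm\tau)\le\int(\bar\phi\circ T_{\pm\tau}\pm\tau\tr B)f^*=L(Q_0)-\mathrm{KL}(f^*,f^\pm)+o(\tau^2),
\]
where $\mathrm{KL}$ is the Kullback--Leibler divergence. Also $\Gamma(0)\ge L(Q_0)$. Hence
\[
J(w)\ge\limsup\tau^{-2}\{\mathrm{KL}(f^*,f^+)+\mathrm{KL}(f^*,f^-)\}.
\]
With $Y=\log(f^\pm/f^*)$, we have $\mathrm{KL}(f^*,f^\pm)\ge\int(e^Y-1-Y)f^*$. Moreover, $Y/\tau\to\pm w^T\xi^*$ almost everywhere on the support of $f^*$. Fatou's lemma proves the first claim.

If $J(w)=0$, Pinsker's inequality shows that $T_\tau$ moves the law $f^*$ by $o(\tau)$ in total variation. This displacement is subadditive in $\tau$, so it vanishes identically. Thus $w\in\mathcal N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Write $\Delta=\theta-\theta_0$ and $\delta=\delta(\theta)=\max(|\Delta|,n^{-1/2})$. Statements involving $o_p$ and $O_p$ are uniform over $U_n$.

\textbf{(a) The gradient.} Let $\tilde B_{tj}=(\partial_j\tilde A_t)\tilde A_t^{-1}$, and let $\tilde W_t(\theta)$ have rows $(\partial_j\tilde c_t-\tilde B_{tj}\tilde c_t,\tilde B_{tj})$. Put $\tilde G_t(\theta)=\tilde W_t(\theta)-\E W_1$ and $\xi_t(\theta)=\xi(g_t(\theta),\te_t(\theta))$. The function $\Upsilon_n$ is Lipschitz on $U_n$. By the chain rule and (\ref{E:grad}), for almost every $\theta$,
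\[
\nabla\Upsilon_n(\theta)=\sum_t\tilde W_t(\theta)\xi_t(\theta)=\sum_t\tilde G_t(\theta)\xi_t(\theta).
\]
To the $i$th coordinate of $\R^{d+d^2}$ attach exponents $(l_i,l_i')$. They are $(\ell_1,\nu_1)$ for the first $d$ coordinates and $(\nu_1,\ell_1)$ for the others. By Proposition~\ref{P:score} and (\ref{E:exp}), $\|\xi^i_t(\theta)-\xi^{*i}(\epsilon_t)\|_{l_i}=o_p(1)$.

Fix $\varepsilon>0$. Choose $u:\R^d\to\R^{d+d^2}$, a constant plus a smooth function of compact support, with $\E u(\epsilon_1)=0$ and $\|u^i-\xi^{*i}\|_{L^{l_i}(Q_0)}<\varepsilon$ for all $i$. Put $a_t(\theta)=\xi_t(\theta)-u(\te_t(\theta))$. Then
\[
\nabla\Upsilon_n=S_n+R_n,\qquad S_n=\sum_t\tilde G_tu(\te_t),\qquad R_n=\sum_t\tilde G_ta_t .
\]
Let $n_0=\lceil\log^2n\rceil$, and let $\omega_t(\theta)=1+\delta^{-1}(|\tilde A_t-I|+|\tilde A_t^{-1}-I|+|\tilde c_t|)$. Let $\Omega_n$ be the event that, for almost every $\theta\in U_n$ and all $i$,
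\begin{equation}\label{E:good}
\|a^i(\theta)\|_{l_i}\le2\varepsilon,\qquad\|\tilde G^i(\theta)\|_{l_i'}\le K,\qquad\sum_{t>n_0}\omega_t(\theta)^{\nu_1}\le Kn .
\end{equation}
Here $\tilde G^i$ is the $i$th column. Since $\sqrt n\rho^{n_0}\to0$, we have $\PP(\Omega_n)\to1$ for a suitable $K$. Neither $K$ nor the constants $C$ below depend on $\varepsilon$.

\textbf{(b) The smooth part.} Define $Z_n^u$ and $\cJ^u$ as $Z_n$ and $\cJ$, with $u$ in place of $\xi^*$. Then $\E|Z_n^u-Z_n|^2\le C\varepsilon^2$ and $|\cJ^u-\cJ|\le C\varepsilon$. Also $S_n(\theta_0)=\sqrt nZ_n^u+O_p(1)$.

By the ergodic theorem in $C(U)$, the Jacobian of $n^{-1}S_n$ converges uniformly on $U_n$ to its stationary expectation at $\theta_0$. The terms in which $\tilde G_t$ is differentiated have mean zero, because $\E u(\epsilon_1)=0$. For the other terms, integration by parts gives
\[
\E\{\nabla u^i(\epsilon_1)^T(b+B\epsilon_1)\}=-\E\{u^i(\epsilon_1)\,w^T\xi_0(\epsilon_1)\},\qquad w=(b,B).
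\]
As $\E G_1=0$ and $G_1$ is independent of $\epsilon_1$, the limit is $-\cJ^u$. Hence
\[
S_n(\theta)=\sqrt nZ_n^u-n\cJ^u\Delta+o_p(n\delta).
\]

\textbf{(c) Centring the remainder.} By (\ref{E:good}) and H\"older's inequality, the first $n_0$ terms of $R_n$ and of $\sum a_t$ contribute $o_p(\sqrt n)$. By (\ref{E:grad}), $\sum_{t\le n}a_t=-\sum_{t\le n}u(\te_t)=O_p(n\delta)$. So the average $\bar a$ of the $a_t$ over $t>n_0$ is $O_p(\delta)$. Since $\sum_{t>n_0}\tilde G_t=o_p(n)$, we obtain
\[
R_n=R_n^\circ+o_p(n\delta),\qquad R_n^\circ=\sum_{t>n_0}\tilde G_t(a_t-\bar a).
\]

\textbf{(d) The remainder at a fixed $\theta$.} Fix everywhere-defined versions of $\tilde A_t(\theta)$, $\tilde c_t(\theta)$ and $\tilde G_t(\theta)$, as functions of the past innovations, with $\tilde A_t$ invertible. Given $\cH_{n_0}$, the innovations and the residuals at times $n_0+1,\dots,t$ determine each other. Let $\PP'$ agree with $\PP$ on $\cH_{n_0}$ and make the later residuals i.i.d.\ and independent of $\cH_{n_0}$, with the density $\bar f$ of Lemma~\ref{L:renyi}. Then
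\[
\Lambda=\log\frac{d\PP}{d\PP'}=\sum_{t>n_0}\log\frac{f_t}{\bar f}(\te_t).
\]
By Lemma~\ref{L:renyi} and successive conditioning, $\E\exp(\alpha\Lambda-C\delta^2\sum_{t>n_0}\omega_t^{\nu_1})\le1$. Let $\Omega(\theta)$ be the event that (\ref{E:good}) holds at this $\theta$. Then, for $y>0$,
\begin{equation}\label{E:LR}
\PP\{\Lambda>C(n\delta^2+y),\ \Omega(\theta)\}\le e^{-y}.
\end{equation}

Under $\PP'$, condition on $\cH_{n_0}$ and on the unordered set of later residuals. Their order is uniformly distributed. The $a_t-\bar a$ are fixed vectors permuted along with them, and $\tilde G_t$ is predictable. Applying Lemma~\ref{L:perm} to each coordinate gives
\[
\PP'\{|R_n^\circ|>\varepsilon z\sqrt n,\ \Omega(\theta)\}\le Ce^{-z^2/C},\qquad z>0.
\]
Outside the event in (\ref{E:LR}), the change of measure multiplies this bound by at most $\exp\{C(n\delta^2+y)\}$. Taking $z^2$ to be a large multiple of $n\delta^2+y$ gives
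\begin{equation}\label{E:point}
\PP\big\{|R_n^\circ(\theta)|>C\varepsilon(n\delta+\sqrt{ny}),\ \Omega(\theta)\big\}\le Ce^{-y}.
\end{equation}

\textbf{(e) Uniformity.} By (\ref{E:point}) and Fubini's theorem,
\[
\E\bigg[\mathbf 1_{\Omega_n}\int_{U_n}\Big(\frac{|R_n^\circ(\theta)|}{\varepsilon n\delta}-C\Big)_+^{k+1}\frac{d\theta}{\delta^k}\bigg]\le C\int_{\R^k}\frac{dh}{\max(|h|,1)^{2k+1}}<\infty .
\]
On the ball $\{|\Delta|\le r\}$ with $r\ge n^{-1/2}$, we have $\delta\le r$. So this one integral controls all radii at once. Define
\[
\Xi_n=\sup_{n^{-1/2}\le r\le\delta_n}\frac1{nr}\bigg(r^{-k}\int_{|\Delta|\le r}\big|\nabla\Upsilon_n(\theta)-\sqrt nZ_n+n\cJ\Delta\big|^{k+1}d\theta\bigg)^{1/(k+1)}.
\]
Together with (b) and (c), we have shown that $\Xi_n\le\varepsilon Y_n+o_p(1)$, where $\E Y_n\le C$. As $\varepsilon$ is arbitrary, $\Xi_n\stackrel{p}{\to}0$.

Taking $r=n^{-1/2}$ shows that $h\mapsto\cJ h$ is an $L^1$ limit of gradient fields on the unit ball. It is therefore curl-free, so $\cJ$ is symmetric. Now let $F(\Delta)$ be the expression inside the absolute value in (\ref{E:expansion}). Its gradient is the vector in the definition of $\Xi_n$. Morrey's inequality with exponent $k+1>k$ gives $\sup_{|\Delta|\le r}|F(\Delta)|\le Cnr^2\Xi_n$ for $n^{-1/2}\le r\le\delta_n$. This proves (\ref{E:expansion}).

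\textbf{(f) The estimator.} For $v\ne0$, Lemma~\ref{L:curv} and \textbf{(A.4)} give $v^T\cJ v=\E J(G_1^Tv)>0$. The summands of $Z_n$ are stationary, ergodic, square-integrable martingale differences, so $Z_n\stackrel{d}{\to}N(0,\cI)$. By Theorem~\ref{T:cons}, we can choose $\delta_n\to0$ with $\sqrt n\delta_n\to\infty$ and $\PP(\hat\theta_n\in U_n)\to1$.

Comparing $\hat\theta_n$ with $\theta_0$ in (\ref{E:expansion}) gives $\sqrt n(\hat\theta_n-\theta_0)=O_p(1)$. Comparing it with $\theta_0+n^{-1/2}\cJ^{-1}Z_n$ then gives the two remaining expansions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:eff}]
Here $f^*=f_0$ and $\xi^*=\xi_0$, so $\cI=\cJ$ and the chi-squared limit follows. In the parametric model, the score for $\theta$ is $W_t\xi_0(\epsilon_t)$, and the scores for the affine nuisance parameter are the coordinates of $\xi_0(\epsilon_t)$. Since $\E\{G_t\xi_0(\epsilon_t)\xi_0(\epsilon_t)^T\}=0$, the efficient score is $G_t\xi_0(\epsilon_t)$. Its covariance is $\cI$.
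\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:CS}]
By Lemma~\ref{L:DSS}(i), $f^*$ is below $Q_0$ in the convex order. Strassen's (1965) theorem gives a pair $Z\sim f^*$ and $\epsilon\sim Q_0$ with $\E(\epsilon\mid Z)=Z$. The variable
\[
\phi^*(Z)+\psi^*(Z)^T(\epsilon-Z)-\phi^*(\epsilon)
\]
is non-negative. Its mean is zero, because $\E\phi^*(Z)=\E\phi^*(\epsilon)$. So the tangent plane at $Z$ supports $\phi^*$ at $\epsilon$, and $\psi^*(Z)=\psi^*(\epsilon)$ almost surely.

Let $I^*=\mathrm{Cov}\{\psi^*(\epsilon)\}$. Lemma~\ref{L:curv} now gives $J(b,0)\ge b^TI^*b$. Hence $\cJ\succeq\E(G_1^\circ I^*G_1^{\circ T})=\cI$. Next, $\E\xi^*(\epsilon)=0$ gives
\[
0\preceq\mathrm{Cov}\{\psi^*(\epsilon)+V^{-1}\epsilon\}=I^*-V^{-1}.
\]
So $\cI\succeq\cI_G$, and $\cI_G$ is positive definite by \textbf{(A.4)}. The matrix inequalities follow, as does $Z_n^T\cJ^{-1}Z_n\le Z_n^T\cI^{-1}Z_n\stackrel{d}{\to}\chi_k^2$.

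If $I^*=V^{-1}$, then $V^{-1}(\E\epsilon-\epsilon)=\psi^*(\epsilon)=\psi^*(Z)$. So $\epsilon$ is a function of $Z$, and hence equals $Z$. Thus $f_0=f^*$ and $\nabla f_0=-V^{-1}(x-\E\epsilon)f_0$ weakly on $\R^d$. It follows that $f_0$ is Gaussian.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:varma}]
Take $A_t=I$ and $c_t(\theta)=(\Pi_\theta\Pi_{\theta_0}^{-1}-I)(\mathsf L)\epsilon_t$. By \textbf{(B.1)}, the coefficients of this filter and of its first two derivatives decay geometrically, uniformly in $\theta$. So does the effect of the initial values. This gives \textbf{(A.2)} and \textbf{(A.3)}. A non-zero filter of i.i.d.\ vectors with a density is not constant, so \textbf{(B.2)} gives \textbf{(A.4)}.

In an unrestricted autoregression, $\cI=\Gamma\otimes I^*$ and $\cI_G=\Gamma\otimes V^{-1}$, where $\Gamma$ is the covariance of the lagged observations. Equality of the two asymptotic covariances forces $\cI=\cI_G$, and so $I^*=V^{-1}$.
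\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:garch}]
The matrices $A_t$ are diagonal, so we may treat one coordinate at a time. The stationary versions of the recursions are
\[
\eta_t(\theta)=\pi_\theta(\mathsf L)\eta_t,\quad\pi_\theta=\frac{\mathbf A_\theta\mathbf B_{\theta_0}}{\mathbf B_\theta\mathbf A_{\theta_0}},\qquad
\sigma_t^2(\theta)=\frac1{\mathcal B_\theta(1)}+\sum_{j\ge1}\gamma_j(\theta)\eta_{t-j}^2(\theta),
\]
where the $\gamma_j$ are the coefficients of $\mathcal A_\theta/\mathcal B_\theta$. Then $A_t=\sigma_t/\sigma_t(\theta)$ and $c_t=\{\eta_t(\theta)-\eta_t\}/\sigma_t(\theta)$.

Strict stationarity implies $\E|\eta_t|^{2\kappa}<\infty$ for some $\kappa\in(0,1)$ (Francq and Zako\"{\i}an, 2004, Proposition~1). In particular, $\eta_t$ grows at most polynomially. The coefficients of both filters and of their derivatives decay geometrically, uniformly in $\theta$, and $\sigma_t(\theta)\ge1$. This gives \textbf{(A.2)} and the geometric approximation in \textbf{(A.3)}.

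\textbf{(a) Moments.} The norms in \textbf{(A.3)} are bounded by a constant times a fixed power of $1+\sum_j\rho^j\eta_{t-j}^2$, for some $\rho<1$. This settles case (iii). For cases (i) and (ii) we adapt an argument of Berkes, Horv\'ath and Kokoszka (2003).

Each $\gamma_j$ is a polynomial in $(\alpha,\beta)$ of degree at most $j$ with non-negative coefficients. All $\alpha_{0i}$ and $\beta_{0i}$ are positive, since $\theta_0$ is interior. So, given $\varepsilon>0$, on a small ball $U$ we have
\[
e^{-\varepsilon j}\gamma_j(\theta_0)\le\gamma_j(\theta)\le e^{\varepsilon j}\gamma_j(\theta_0),
\]
and the first two derivatives of $\gamma_j$ are bounded by $Cj^2\gamma_j$.

In case (ii), $\gamma_{j+1}\ge\beta_1\gamma_j$. Thus the lag operator has norm at most $\beta_1^{-1/2}$ on the sequence spaces with weights $\gamma_j$ or $j^2\gamma_j$. By the condition on the roots, for small $U$ the filters $\pi_\theta$, $1/\pi_\theta$ and the derivatives of $\pi_\theta$ are uniformly bounded operators on these spaces.

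Put $N_t(\theta)=1+\sum\gamma_j(\theta)\eta_{t-j}^2$. In both cases it follows that $\sigma_t^2(\theta)/N_t(\theta)$ is bounded above and below. The first two derivatives of $\sigma_t^2(\theta)$ are at most $C\{1+\sum j^2\gamma_j(\theta)\eta_{t-j}^2\}$. By the Cauchy--Schwarz inequality, $\eta_t(\theta)-\eta_t$ and its first two derivatives are at most $CN_t(\theta)^{1/2}$.

Define probability weights $w_0=1/N_t(\theta_0)$ and $w_j=\gamma_j(\theta_0)\eta_{t-j}^2/N_t(\theta_0)$, and let $Y_t=\sum_jw_je^{2\varepsilon j}$. By Jensen's inequality, $Y_t^{-1}\le N_t(\theta)/N_t(\theta_0)\le Y_t$. So the norms in \textbf{(A.3)} are bounded by a constant times a fixed power of $Y_t$. Since $w_j\le\min(1,C\rho^j\eta_{t-j}^2)$, we have $\E w_j^a\le C\rho^{\kappa j}$ for all $a\ge1$. By Minkowski's inequality, $Y_t$ has a moment of any prescribed order once $\varepsilon$ is small enough.

\textbf{(b) Identifiability.} Suppose that $A_t(\theta)$ and $c_t(\theta)$ are constant. Then $\eta_t(\theta)-\eta_t$ is a constant multiple of $\sigma_t$. Given $\cH_{t-2}$, the former is affine in $\epsilon_{t-1}$ and the latter is strictly convex. As $\epsilon_{t-1}$ has a density, the multiple is zero. Hence $\pi_\theta=1$, and \textbf{(C.2)} identifies the ARMA coefficients.

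Next, $\sigma_t^2(\theta)$ is a constant multiple of $\sigma_t^2$. The coefficients of the two expansions in $1,\eta_{t-1}^2,\eta_{t-2}^2,\dots$ are then proportional. Coprimality gives $\mathcal B_\theta=\mathcal B_{\theta_0}$. The constant terms show that the multiple is one, so $\theta=\theta_0$.

Finally suppose that $W_t^Tv$ is constant, and let a dot denote differentiation at $\theta_0$ in the direction $v$. The same convexity argument gives $\dot\pi=0$, that is, $\dot{\mathbf A}\mathbf B=\mathbf A\dot{\mathbf B}$. By \textbf{(C.2)}, $\dot{\mathbf A}=\dot{\mathbf B}=0$. Then $(\sigma_t^2)^{\boldsymbol\cdot}=b\sigma_t^2$ for a constant $b$, so
\[
(\dot{\mathcal A}-b\mathcal A)\mathcal B=\mathcal A\dot{\mathcal B},\qquad\dot{\mathcal B}(1)=-b\mathcal B(1).
\]
Thus $\mathcal B$, which has degree $s$, divides $\dot{\mathcal B}$, which has degree at most $s$ and vanishes at zero. Hence $\dot{\mathcal B}=0$, $b=0$ and $\dot{\mathcal A}=0$. So $v=0$, which proves \textbf{(A.4)}.
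\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.} 18.

Berkes, I. and Horv\'ath, L. (2004). The efficiency of the estimators of the parameters in GARCH processes. \emph{Ann. Statist.} 32.

Berkes, I., Horv\'ath, L. and Kokoszka, P. (2003). GARCH processes: structure and estimation. \emph{Bernoulli} 9.

Chen, Y. (2015). Semiparametric time series models with log-concave innovations: maximum likelihood estimation and its consistency. \emph{Scand. J. Statist.} 42. arXiv:1111.6291.

Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. \emph{Ann. Math. Statist.} 29.

Drost, F. C. and Klaassen, C. A. J. (1997). Efficient estimation in semiparametric GARCH models. \emph{J. Econometrics} 81.

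Drost, F. C., Klaassen, C. A. J. and Werker, B. J. M. (1997). Adaptive estimation in time-series models. \emph{Ann. Statist.} 25.

D\"umbgen, L., Samworth, R. and Schuhmacher, D. (2011). Approximation by log-concave distributions, with applications to regression. \emph{Ann. Statist.} 39.

Fan, J., Qi, L. and Xiu, D. (2014). Quasi-maximum likelihood estimation of GARCH models with heavy-tailed likelihoods. \emph{J. Bus. Econom. Statist.} 32.

Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Francq, C. and Zako\"{\i}an, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. \emph{Bernoulli} 10.

Hall, P. and Yao, Q. (2003). Inference in ARCH and GARCH models with heavy-tailed errors. \emph{Econometrica} 71.

Hallin, M., La Vecchia, D. and Liu, H. (2019). Center-outward R-estimation for semiparametric VARMA models. arXiv:1910.08442.

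Hallin, M. and Paindaveine, D. (2004). Rank-based optimal tests of the adequacy of an elliptic VARMA model. \emph{Ann. Statist.} 32.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.

Kim, A. K. H. and Samworth, R. J. (2016). Global rates of convergence in log-concave density estimation. \emph{Ann. Statist.} 44.

Kreiss, J.-P. (1987). On adaptive estimation in stationary ARMA processes. \emph{Ann. Statist.} 15.

Laha, N. (2021). Adaptive estimation in symmetric location model under log-concavity constraint. \emph{Electron. J. Statist.} 15.

Murphy, S. A. and van der Vaart, A. W. (2000). On profile likelihood. \emph{J. Amer. Statist. Assoc.} 95.

Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.

Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36.

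Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

}
\end{document}
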